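\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\thu}{\theta_{\mathrm{u}}}
\allowdisplaybreaks

\begin{document}

\title{The Storage Exponent of Short DNA Molecules in Impure Pools, for Every Memoryless Sequencing Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
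\maketitle

\begin{abstract}
A pool of $M$ DNA molecules of length $\beta\log M$ is sampled $\Theta(M)$ times, and each sample is sequenced through a discrete memoryless channel. If the molecules are short, the number of bits that can be stored grows only as $M^{\theta+o(1)}$, with $\theta<1$. We determine $\theta$ for every such channel and every $\beta$, under the requirement that the code tolerate a small fraction of arbitrary stray molecules. This fraction may be any positive constant below $1/3$, or may vanish as $M^{-o(1)}$. The answer is a single-letter formula. It is built from R\'enyi divergences of orders up to two and from Schatten norms of the channel matrix, and it interpolates between the Shannon capacity and the rank. We also determine the exponent, under the maximal error criterion, when in addition the read probabilities are known only within a constant factor. R\'enyi divergences then replace the Schatten norms. As a result, for sufficiently short molecules, every noisy invertible channel loses a polynomial factor, however close the constant is to one. For perfectly pure pools our exponents remain achievable, but they need not be optimal.
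\end{abstract}

\section{Introduction}

In the shuffling-sampling model of DNA storage \cite{SH22}, a message is written as an unordered pool of $M$ molecules, each a string of $L=\beta\log M$ letters from an alphabet of size $q$. The reader draws molecules from the pool at random and sequences them. When $\beta<1/\log q$, there are only $n=q^L\ll M$ different strings, so the message has to be carried by their frequencies. Shomorony and Heckel conjectured that, with error-free sequencing, such a pool stores
\begin{equation}\label{eq:noiseless}
(1+o(1))\,\frac n2\log\frac Mn
\end{equation}
nats. Gerzon, Shomorony and Weinberger \cite{GSW25} proved the converse, and also the direct part for $\beta>1/(2\log q)$. Tamir, Weinberger and Guill\'en i F\`abregas \cite{TWG25} settled the remaining range, and asked what happens when each read passes through a discrete memoryless channel (DMC) $W$.

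Three recent papers address this question. In \cite{GSW26}, a converse is obtained by data processing, and the direct part subtracts a log-determinant penalty from \eqref{eq:noiseless}. In \cite{SWG26}, a low-complexity scheme with a similar penalty is given for the quaternary symmetric channel. In \cite{TWG26}, concatenated codes are built for channels of positive zero-undetected-error capacity. These bounds leave even the order of growth open. The penalty has the same order as \eqref{eq:noiseless} and may exceed it, and a channel with no zero entries has no zero-undetected-error capacity. The basic quantity to be found is therefore the \emph{storage exponent}: the number $\theta$ for which the best code stores $M^{\theta+o(1)}$ bits.

We find this exponent for every DMC, for codes that do not rely on the pool being perfectly pure. That is, decoding must succeed when a fraction $\eta$ of the pool consists of stray molecules of unknown content, such as failed synthesis products or carry-over from another pool. This is Huber's contamination model \cite{Huber}, applied before sequencing. The exponent does not depend on $\eta$, which may be any constant in $(0,1/3)$, or may tend to zero like, say, $1/\log M$. Some impurity is needed for our converse, and Section~\ref{sec:comparison} gives an example in which $\eta=0$ allows a larger exponent.

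Our first result is the formula
\begin{equation}\label{eq:intro}
\theta(\beta)=\inf_{\alpha>1}\left\{\frac1\alpha+\Big(1-\frac1\alpha\Big)\beta\,C_\alpha\right\},
\end{equation}
where $C_\alpha$ is a single-letter functional of $W$. For $\alpha\le2$ it is a R\'enyi radius, and it tends to the Shannon capacity as $\alpha\downarrow1$. For $\alpha\ge2$ it is defined by the singular values of a rescaled channel matrix, and it is governed by the rank of $W$ as $\alpha\to\infty$. The two ranges correspond to two ways of reading a pool. One may decode the rare reads that are unusually informative, or one may deconvolve the histogram of the reads. The theorem says that a combination of the two is always optimal.

Deconvolution depends on delicate cancellations, whereas real sequencing has sequence-dependent biases \cite{HMG19} that are known only approximately. Our second result determines the exponent when the read probabilities are known only within a factor $\gamma>1$, and every message must be decodable under every such deviation. The answer is again \eqref{eq:intro}, now with the R\'enyi radius for all $\alpha$. It does not depend on $\gamma$. For example, take the quaternary symmetric channel with substitution probability $p$. For small $\beta$ an exactly known sequencer supports $4^{L+o(L)}$ bits, while one known to within $0.1\%$ supports only $(4(1-p))^{L+o(L)}$.

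The closest work for a fixed number of molecule types is on the noisy permutation channel, whose capacity is determined by the rank of $W$ when $W$ is strictly positive \cite{Makur,TP23}. Like \cite{TP23}, our converse uses the covering bound of Yang and Barron \cite{YB99}. The covers come from Maurey's sampling method \cite{Pisier}, as used for channel resolvability \cite{HV93,Hayashi} and for the entropy of convex hulls \cite{Carl}. For multiplicative covers, see also \cite{LS10,CLMQZ}. Kiefer's equivalence theorem for optimal designs \cite{Kiefer} makes the spectral bound single-letter. In the direct part we use linear statistics of controlled second moment, a standard device in functional estimation \cite{PW19}, together with the median of means \cite{NY83}. The main new step is to construct such statistics from type classes and from irreducible representations of the symmetric group, in a way that meets the converse for every $\alpha$ and withstands arbitrary stray molecules.

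Section~\ref{sec:model} sets up the problem. Sections~\ref{sec:cal} and~\ref{sec:uncal} state and discuss the two theorems. Their converse parts are proved in Section~\ref{sec:converse}, their direct parts in Section~\ref{sec:direct}, and the corollaries in Section~\ref{sec:cor}. Section~\ref{sec:summary} lists what remains open.

\section{Notation and Problem Formulation}\label{sec:model}

\subsection{Notation}

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $U$ is the uniform probability mass function (PMF). We write $D(P\|Q)$ for the Kullback--Leibler divergence and
\[
D_\alpha(P\|Q)=\frac1{\alpha-1}\log\sum_yP(y)^\alpha Q(y)^{1-\alpha}
\]
for the R\'enyi divergence. Negative powers of a positive semidefinite matrix are taken on its range.

The sequencing channel is a DMC $W$ from $\calA$ to $\calY$, where $|\calA|=q$ and $\calY$ is finite. We assume that its Shannon capacity $C$ is positive, since otherwise nothing can be stored. Without loss of generality, the rows $W_x=W(\cdot|x)$ are distinct and every output letter can occur. We let $\calQ$ be the set of strictly positive PMFs of the form $PW=\sum_xP(x)W_x$.

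For a string $x\in\calA^\ell$ we also write $W_x$ for $W^\ell(\cdot|x)$. The \emph{response} of a function $f:\calY^\ell\to\mathbb R$ is
\[
Wf(x)=\sum_yW^\ell(y|x)f(y),\qquad x\in\calA^\ell .
\]

\subsection{Problem Formulation}

Fix $\beta>0$ and a coverage depth $\xi>0$, and let $L=\beta\log M$ and $K=\xi M$. Rounding these to integers does not affect our results. A code $\calC_M$ assigns to each message $m$ a nonempty multiset of at most $M$ strings from $\calA^L$, whose empirical PMF is denoted by $P_m$. The decoder sees $K$ independent reads with PMF
\begin{equation}\label{eq:model}
\mu(y)\ \propto\ \sum_{x\in\calA^L}\big[(1-\eta)P_m(x)+\eta\,\nu(x)\big]\,W^L(y|x)\,g(x,y).
\end{equation}
Here $\nu$ is an arbitrary PMF on $\calA^L$ that describes the stray molecules. The function $g$ is an arbitrary gain with $1\le g\le\gamma$. It accounts for unequal amplification, for unequal loss of reads, and for deviations from the nominal error rates. Neither $\nu$ nor $g$ is known to the encoder or the decoder.

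We call the sequencer \emph{calibrated} if $\gamma=1$. The case $\gamma=1$, $\eta=0$, $W=I$ is the model of \cite{TWG25}. Since $\nu$ may contain $P_m$ as a component, a code that tolerates $\eta$ tolerates every smaller fraction.

The error probability of a code is $\max_m\sup_{\nu,g}\Prob[\hat m\ne m]$. Let $B_M(\eta,\gamma,\varepsilon)$ be the largest value of $\log|\calC_M|$ among codes with error probability at most $\varepsilon$. Our goal is to find the limit of $\log B_M/\log M$.

\section{Calibrated Sequencing}\label{sec:cal}

For $\alpha>1$, define
\begin{equation}\label{eq:R}
R_\alpha=\inf_{Q\in\calQ}\ \max_{x\in\calA}D_\alpha(W_x\|Q).
\end{equation}
This is the R\'enyi radius of $W$ \cite{Csiszar}, except that the center must be an output distribution of the channel. Next, for a PMF $P$ on $\calA$ and $Q\in\calQ$, let
\[
v_x=\left(\frac{W(y|x)}{\sqrt{Q(y)}}\right)_{y\in\calY},\qquad G(P,Q)=\sum_xP(x)\,v_xv_x^\T .
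\]
For $\alpha\ge2$, define
\begin{equation}\label{eq:S}
S_\alpha=\inf_{Q\in\calQ}\ \max_P\ \log\tr\big[G(P,Q)^s\big],\qquad s=\frac1{\alpha-1}.
\end{equation}
The trace is the sum of the $2s$-th powers of the singular values of the matrix $\sqrt{P(x)}\,W(y|x)/\sqrt{Q(y)}$. We keep the notation $s=1/(\alpha-1)$ throughout. Since $S_2=R_2$, we may set
\[
C_\alpha=\begin{cases}R_\alpha,&1<\alpha\le2,\\ S_\alpha,&\alpha\ge2.\end{cases}
\]

\begin{theorem}\label{thm:cal}
Let $W$ be a DMC of positive capacity, and let $\beta,\xi>0$ and $\varepsilon\in(0,1)$. Let the impurity levels $\eta_M>0$ satisfy $\eta_M=M^{-o(1)}$ and $\sup_M\eta_M<1/3$. Then
\begin{equation}\label{eq:cal}
\lim_{M\to\infty}\frac{\log B_M(\eta_M,1,\varepsilon)}{\log M}
=\theta(\beta):=\inf_{\alpha>1}\left\{\frac1\alpha+\Big(1-\frac1\alpha\Big)\beta\,C_\alpha\right\}.
\end{equation}
\end{theorem}

The codes in the direct part have vanishing error probability. The converse needs much less than the model allows. It holds for the average error probability, and it uses only stray molecules with i.i.d.\ letters, whose distribution may be revealed to both terminals.

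The quantities $R_\alpha$ and $S_\alpha$ are computable by convex optimization in a fixed dimension. The function $\sum_yW(y|x)^\alpha Q(y)^{1-\alpha}$ is convex in $Q$. The trace in \eqref{eq:S} is concave in $P$. To see that it is convex in $Q$, write $\sum_xP(x)W_xW_x^\T=AA^\T$ with $A$ of full column rank. Then
\begin{equation}\label{eq:factor}
\tr G(P,Q)^s=\tr\big(A^\T\diag(Q)^{-1}A\big)^s .
\end{equation}
The inverse of the matrix on the right is matrix-concave in $Q$, and $X\mapsto\tr X^{-s}$ is convex and decreasing.

In particular, uniform distributions are optimal for the quaternary symmetric channel with substitution probability $p<3/4$. With $\sigma=1-4p/3$,
\begin{equation}\label{eq:qsc}
R_\alpha=\log4+\frac1{\alpha-1}\log\big[(1-p)^\alpha+3(p/3)^\alpha\big],\qquad
S_\alpha=\log\big(1+3\sigma^{2s}\big).
\end{equation}

The following corollary locates the two ends of the curve $\theta(\beta)$.

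\begin{corollary}\label{cor:cal}
We have $\theta(\beta)\le\min\{1,\beta\log\rank W\}$. Moreover:
\begin{enumerate}
\item[(i)] $\theta(\beta)=1$ if and only if $\beta\ge1/C$.
\item[(ii)] If $W$ is square and invertible, then $\theta(\beta)=\beta\log q$ if and only if $\beta\le\beta_*$, where
\begin{equation}\label{eq:betastar}
\frac1{\beta_*}=\log q-\frac2q\log|\det W|-\min_{Q\in\calQ}D(U\|Q).
\end{equation}
\end{enumerate}
\end{corollary}

Thus, in an impure pool, an invertible channel leaves the exponent of \eqref{eq:noiseless} intact up to $\beta_*$. Beyond $\beta_*$, the pool stores polynomially fewer bits than there are molecule types.

\subsection{Comparison with \cite{GSW26,SWG26,TWG26}}\label{sec:comparison}

Adding the log-determinant of the $L$-fold channel to \eqref{eq:noiseless} gives
\[
\frac{nL}{2}\left(\frac1\beta-\log q+\frac2q\log|\det W|\right).
\]
Expressions of this kind appear in the direct parts of \cite{GSW26,SWG26}. Where they are positive they give a leading constant, which Theorem~\ref{thm:cal} does not. When $U\in\calQ$, the expression changes sign exactly at $\beta_*$. So, for impure pools, the point at which it becomes vacuous is a true phase transition, and Theorem~\ref{thm:cal} gives the exponent beyond it. For the quaternary symmetric channel, $1/\beta_*=\log4+\frac32\log\frac1\sigma$, while the efficient scheme of \cite{SWG26} requires $1/\beta>2\log4+\frac32\log\frac1\sigma$.

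All three papers treat pure pools. Our direct part applies there too, and gives $M^{\theta(\beta)-o(1)}$ bits for every DMC and every $\beta$.

The converse does not extend to $\eta=0$, because of the zero-undetected-error mechanism used in \cite{TWG26}. Consider the Z-channel that turns a $1$ into a $0$ with probability $p\in(0,1/2]$. Use only molecules of weight $\lfloor L/2\rfloor$, and discard all reads of lower weight. About $K(1-p)^{L/2}$ reads remain, and all are correct. If $1/\beta>\log2-\frac12\log(1-p)$, they reveal any stored subset of these molecules with high probability, so the exponent $\beta\log2$ is achieved. However, \eqref{eq:betastar} gives $1/\beta_*=\log2-\log(1-p)$. Between these two thresholds, a vanishing impurity $\eta_M=M^{-o(1)}$ costs a polynomial factor.

\section{Uncalibrated Sequencing}\label{sec:uncal}

We now let $\gamma>1$. The decoder then knows the probability of each read only up to a constant factor, and it cannot rely on cancellations between different reads.

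\begin{theorem}\label{thm:uncal}
Let $W$ be a DMC of positive capacity, and let $\beta,\xi>0$, $\varepsilon\in(0,1)$ and $\gamma>1$. Let $\eta_M>0$ satisfy $\eta_M=M^{-o(1)}$ and $\sup_M\eta_M<1/(1+\gamma^2)$. Then
\begin{equation}\label{eq:uncal}
\lim_{M\to\infty}\frac{\log B_M(\eta_M,\gamma,\varepsilon)}{\log M}
=\thu(\beta):=\inf_{\alpha>1}\left\{\frac1\alpha+\Big(1-\frac1\alpha\Big)\beta\,R_\alpha\right\}.
\end{equation}
\end{theorem}

The converse uses gains that depend on the read alone. It does use the maximal error criterion and the deterministic encoder, because the gain is chosen separately for each codeword.

If the constraint $Q\in\calQ$ in \eqref{eq:R} is inactive, then $\thu(\beta)=1-\beta E_{\mathrm{sc}}(1/\beta)$, where $E_{\mathrm{sc}}$ is Arimoto's strong converse exponent \cite{Arimoto}. For the quaternary symmetric channel and $\beta\le1/\log4$, \eqref{eq:qsc} shows that the expression in braces is at least $(1-\beta\log4)/\alpha+\beta\log(4(1-p))$, with equality in the limit $\alpha\to\infty$. Hence
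\[
B_M=\big(4(1-p)\big)^{L+o(L)}
\]
throughout the short molecule regime. This is the number of molecule types times the probability of an error-free read.

\begin{corollary}\label{cor:uncal}
We have $\min\{1,\beta C\}\le\thu(\beta)\le\theta(\beta)$. Moreover:
\begin{enumerate}
\item[(i)] $\thu(\beta)=\theta(\beta)$ whenever $\beta\ge1/R_2$.
\item[(ii)] If $W$ is square, invertible and not a permutation matrix, then $\thu(\beta)<\theta(\beta)$ for all $\beta\le\beta_*$.
\end{enumerate}
\end{corollary}

\section{Proof of the Converse Parts}\label{sec:converse}

We first prove a finite-length bound. It holds for any read channel, including channels with insertions and deletions.

\begin{proposition}\label{prop:converse}
Replace $W^L$ in \eqref{eq:model} by any channel $V$ between finite sets $\calX$ and $\calZ$. Fix $\eta\in(0,1)$, $\alpha>1$, $\Gamma\ge1$ and a PMF $\nu$ for which $Q=\nu V$ is strictly positive. Put $v_x=V_x/\sqrt Q$ and
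\[
N=\big\lceil K^{1/\alpha}(\Gamma/\eta)^{1-1/\alpha}\big\rceil .
\]
Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] $\alpha\le2$, and $D_\alpha(V_x\|Q)\le\log\Gamma$ for all $x$.
\item[(b)] $\alpha>2$, and there is a positive semidefinite matrix $H$ of trace one such that every $v_x$ lies in its range and satisfies $v_x^\T H^{2-\alpha}v_x\le\Gamma^{\alpha-1}$.
\item[(c)] $\gamma>1$, and $D_\alpha(V_x\|Q)\le\log\Gamma$ for all $x$.
\end{enumerate}
Then every code $\calC$ with error probability at most $\varepsilon$ satisfies
\[
(1-\varepsilon)\log|\calC|\le c\,N\log^2\big(2N|\calX||\calZ|\big),
\]
where $c$ depends only on $\alpha$ and $\gamma$.
\end{proposition}

\begin{proof}
The choice of $N$ gives
\begin{equation}\label{eq:N}
\left(\frac{\Gamma}{\eta N}\right)^{\alpha-1}\le\frac NK .
\end{equation}
Let the stray molecules have PMF $\nu$, and write $\mu_P=(1-\eta)PV+\eta Q$. In cases (a) and (b) we take $g\equiv1$.

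Suppose that message $m$ produces reads with PMF $\tilde\mu_m$. Divide the messages into $J$ classes, and assign a reference PMF $\omega_j$ to class $j$. Fano's inequality, together with conditioning on the class $j(m)$, gives
\begin{equation}\label{eq:cover}
(1-\varepsilon)\log|\calC|\le\log2+\log J+K\max_mD\big(\tilde\mu_m\|\omega_{j(m)}\big).
\end{equation}
We construct the classes in each case.

\emph{Case (a).} For $1<\alpha\le2$ there is a constant $c_\alpha$ such that $t\log t-t+1\le c_\alpha|t-1|^\alpha$ for all $t\ge0$. Since $\mu_{\hat P}\ge\eta Q$ for every PMF $\hat P$,
\[
D(\mu_P\|\mu_{\hat P})\le c_\alpha\sum_z\big|PV(z)-\hat PV(z)\big|^\alpha\,(\eta Q(z))^{1-\alpha}.
\]
Let $\hat P$ be the empirical PMF of $N$ independent draws from $P$. For independent random signs $\epsilon_i$ we have $\E|\sum_i\epsilon_ia_i|^\alpha\le(\sum_ia_i^2)^{\alpha/2}\le\sum_i|a_i|^\alpha$. Symmetrization therefore yields
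\[
\E\big|PV(z)-\hat PV(z)\big|^\alpha\le4N^{1-\alpha}\sum_xP(x)V(z|x)^\alpha .
\]
By \eqref{eq:N}, some realization of $\hat P$ has $D(\mu_P\|\mu_{\hat P})\le4c_\alpha N/K$. Classify each codeword $P$ by such a $\hat P$, and use $\mu_{\hat P}$ as the reference. There are at most $|\calX|^N$ classes, and \eqref{eq:cover} gives the claim.

\emph{Case (b).} Let $\Pi$ project onto the eigenvectors of $H$ whose eigenvalues exceed $1/N$. Its rank is less than $N$. Put $\rho^2=(\Gamma/N)^{\alpha-1}$. The hypothesis gives
\[
\|(I-\Pi)v_x\|^2\le N\rho^2,\qquad\|v_x\|^2\le\Gamma^{\alpha-1}=N^{\alpha-1}\rho^2 .
\]
Let $v(P)=\sum_xP(x)v_x$. With $\hat P$ as in case (a), the first inequality gives
\[
\E\|(I-\Pi)(v(P)-v(\hat P))\|^2\le\rho^2,
\]
so some realization of $\hat P$ satisfies the same bound. By the second inequality, all the vectors $\Pi v(P)$ lie within distance $\rho$ of a fixed set of at most $(3N^\alpha)^N$ points.

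Classify each codeword $P$ by $\hat P$ and by a nearest such point. Two codewords $P,P'$ of one class satisfy $\|v(P)-v(P')\|^2\le8\rho^2$. Bounding the divergence by the $\chi^2$-divergence,
\[
D(\mu_P\|\mu_{P'})\le\frac{\|v(P)-v(P')\|^2}{\eta}\le\frac{8\rho^2}{\eta}\le\frac{8N}{K},
\]
where the last step uses \eqref{eq:N} and $\alpha-1\ge1$. Take the read PMF of any member of a class as its reference, and apply \eqref{eq:cover} with $J\le(3N^\alpha|\calX|)^N$.

\emph{Case (c).} Let $V^-(z|x)$ equal $V(z|x)$ if $V(z|x)\le\eta NQ(z)$, and zero otherwise. By Markov's inequality and \eqref{eq:N}, this removes mass at most $N/K$ from each row. Put
\[
\lambda_P=(1-\eta)PV^-+\eta Q .
\]
For each $z$, the number $\lambda_P(z)$ is the mean under $X\sim P$ of $(1-\eta)V^-(z|X)+\eta Q(z)$. This variable lies in $[0,(N+1)\lambda_P(z)]$.

Let $\zeta=1-\gamma^{-1/2}$, and let $\hat P$ be the empirical PMF of $N'=\lceil7\zeta^{-2}N\log(2|\calZ|)\rceil$ independent draws from $P$. The multiplicative Chernoff bound gives
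\[
\Prob\big[|\lambda_{\hat P}(z)/\lambda_P(z)-1|>\zeta\big]\le2\exp\left\{-\frac{\zeta^2N'}{3(N+1)}\right\}<\frac1{|\calZ|}.
\]
Hence some realization has $\gamma^{-1/2}\le\lambda_{\hat P}/\lambda_P\le\gamma^{1/2}$ everywhere. Classify each codeword $P$ by this $\hat P$. When $P$ is stored, use the admissible gain $g(z)=\gamma^{1/2}\lambda_{\hat P}(z)/\lambda_P(z)$. The read PMF is then proportional to
\[
g\,\mu_P=\gamma^{1/2}\lambda_{\hat P}+g\cdot(\mu_P-\lambda_P).
\]
The last term is nonnegative and has mass at most $\gamma N/K$, while the total mass is at least one. So the read PMF has the form $(1-w)\bar\lambda+w\mu'$, where $w=\min\{1,\gamma N/K\}$, $\bar\lambda$ is the normalization of $\lambda_{\hat P}$, and $\mu'$ is some PMF. By convexity, its divergence from $(1-w)\bar\lambda+wU$ is at most $w\log|\calZ|$. This reference depends only on $\hat P$, and \eqref{eq:cover} with $J\le|\calX|^{N'}$ completes the proof.
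\end{proof}

The matrix required in case (b) is supplied by the following form of Kiefer's theorem \cite{Kiefer}.

\begin{lemma}\label{lem:kiefer}
Let $\alpha>2$ and $Q\in\calQ$, and put $\Gamma=\max_P\tr G(P,Q)^s$. Then condition (b) holds for $V=W$.
\end{lemma}

\begin{proof}
Work on the span of the vectors $v_x$. Let $P$ be a maximizer, and put $G=G(P,Q)$. Replacing $P$ by $(1-t)P+tU$ gives a matrix that dominates $(1-t)G+ctI$ for some constant $c>0$. If $G$ were singular, the new trace would be at least $(1-t)^s\Gamma+(ct)^s$. This exceeds $\Gamma$ for small $t$, since $s<1$. Thus $G$ is nonsingular.

Differentiating towards the point mass at $x$ now gives $v_x^\T G^{s-1}v_x\le\Gamma$. Take $H=G^s/\Gamma$. Since $s(2-\alpha)=s-1$, we have $H^{2-\alpha}=\Gamma^{\alpha-2}G^{s-1}$, which gives (b). Also, $\Gamma^{\alpha-1}\ge\|v_x\|^2\ge1$.
\end{proof}

To prove the converse parts, fix $\alpha>1$ and $Q=P_0W\in\calQ$. Each of the conditions (a)--(c) passes from $(W,Q,\Gamma,H)$ to $(W^L,Q^L,\Gamma^L,H^{\otimes L})$, with $\nu=P_0^L$. Since $\eta_M=M^{-o(1)}$, Proposition~\ref{prop:converse} gives
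\[
\limsup_{M\to\infty}\frac{\log B_M}{\log M}\le\frac1\alpha+\Big(1-\frac1\alpha\Big)\beta\log\Gamma .
\]
Now optimize over $Q$ and $\alpha$. Cases (a) and (b) give the upper bound in \eqref{eq:cal}, and case (c) gives the one in \eqref{eq:uncal}.

\section{Proof of the Direct Parts}\label{sec:direct}

\subsection{Probes}

A \emph{$(d,\Lambda)$-probe of length $\ell$} is a random function $f:\calY^\ell\to\mathbb R$ with finitely many realizations and the following properties. Every realization satisfies
\begin{equation}\label{eq:P1}
\max_x|Wf(x)|=1,\qquad\max_xW(f^2)(x)\le\Lambda ,
\end{equation}
and for every $x\in\calA^\ell$,
\begin{equation}\label{eq:P2}
\E\big[(Wf(x))^2\big]\le\frac1d,\qquad\E\big[W(f^2)(x)\big]\le\frac\Lambda d .
\end{equation}
The probe is \emph{positive} if $0\le f\le\Lambda$, $\max_xWf(x)=1$, and $\E[Wf(x)]\le1/d$ for all $x$. These three conditions imply \eqref{eq:P1} and \eqref{eq:P2}.

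Informally, a realization of $f$ detects one molecule from about $\Lambda$ reads of it, and about $d$ molecules can be detected side by side. We should then be able to store about $\min\{d,M/\Lambda\}$ bits. The conditions are imposed at every $x$, which is what protects the code from stray molecules.

The tensor product of two independent probes is a probe. Its parameters are the products of theirs, and positivity is preserved. Every probe has $\Lambda\ge1$, by Jensen's inequality. It also has $d\le q^\ell$, because $\sum_x(Wf(x))^2\ge1$.

\begin{proposition}\label{prop:code}
Suppose that there is a $(d,\Lambda)$-probe of length $\ell$, and that
\begin{equation}\label{eq:thetaprime}
0<\theta'<\min\left\{\frac\beta\ell\log d,\ 1-\frac\beta\ell\log\Lambda\right\}.
\end{equation}
If $\gamma=1$ and $\eta<1/3$, there are codes with $\log|\calC_M|\ge M^{\theta'}$ for all large $M$ and with vanishing error probability. If the probe is positive, the same holds whenever $\gamma\ge1$ and $\eta<1/(1+\gamma^2)$.
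\end{proposition}

\begin{proposition}\label{prop:probes}
For every $\alpha>1$ there are positive probes of lengths $\ell\to\infty$ with $d\Lambda^{-s}\ge e^{\ell R_\alpha-o(\ell)}$. For every $\alpha>2$ there are probes of lengths $\ell\to\infty$ with $d\Lambda^{-s}\ge e^{\ell S_\alpha-o(\ell)}$.
\end{proposition}

These two propositions imply the direct parts, as follows. Let $\mathcal R$ be the set of points
\[
(a,b)=\Big(\frac\beta\ell\log d,\ 1-\frac\beta\ell\log\Lambda\Big)
\]
obtained from all probes. Both coordinates are bounded above, and tensor products show that the closure of $\mathcal R$ is convex. For $t\in(0,1)$ and $\alpha=1/t$ we have $s=t/(1-t)$. Proposition~\ref{prop:probes} therefore gives
\begin{equation}\label{eq:support}
\sup_{(a,b)\in\mathcal R}\big[(1-t)a+tb\big]\ge t+(1-t)\beta C_\alpha\ge\theta(\beta).
\end{equation}

Let $\theta'<\theta(\beta)$, and suppose that $\mathcal R$ misses the open quadrant $(\theta',\infty)^2$. A separating line gives $t\in[0,1]$ with $(1-t)a+tb\le\theta'$ on $\mathcal R$. As the coordinates are bounded above, we can move $t$ slightly into $(0,1)$ and keep the supremum below $\theta(\beta)$. This contradicts \eqref{eq:support}. Hence every $\theta'\in(0,\theta(\beta))$ satisfies \eqref{eq:thetaprime} for some probe, and Proposition~\ref{prop:code} applies with $\eta=\sup_M\eta_M$.

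The same argument, with positive probes and $R_\alpha$, applies to $\thu(\beta)$. Both exponents are positive. Indeed, $R_\alpha\ge\min_Q\max_xD(W_x\|Q)=C$ gives $\thu(\beta)\ge\min\{1,\beta C\}$. The codes for $\gamma>1$ also work for $\gamma=1$, so the converse gives $\theta(\beta)\ge\thu(\beta)$. It remains to prove the two propositions.

\subsection{Proof of Proposition~\ref{prop:code}}

We use Bennett's inequality in its Hilbert space form \cite[Theorem~3.4]{Pinelis}. If $Z_u$ are independent zero-mean vectors with $\|Z_u\|\le a$ and $\sum_u\E\|Z_u\|^2\le v$, then
\begin{equation}\label{eq:bennett}
\Prob\Big[\Big\|\sum_uZ_u\Big\|\ge t\Big]\le2\Big(\frac{ev}{at}\Big)^{t/a},\qquad t>0 .
\end{equation}
Fix a small constant $\zeta\in(0,1)$, depending only on $\eta$ and $\gamma$.

\emph{Step 1: one function per molecule.} The vectors $\pm W_x$, $x\in\calA^\ell$, are distinct. Add a small generic nonnegative function to each realization of $f$. Then $|Wf|$ has a unique maximizer $u$, and we divide $f$ by $Wf(u)$. The parameters $d$ and $\Lambda$ change arbitrarily little, so \eqref{eq:thetaprime} still holds.

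Let $\pi$ be the PMF of $u$, and let $f_u=\E[f\mid u]$. By Jensen's inequality, $f_u$ with $u\sim\pi$ is a probe with the same parameters. It is positive if the original probe was. Moreover, there is $\kappa<1$ such that
\[
Wf_u(u)=1,\qquad|Wf_u(x)|\le\kappa\quad\text{for }x\ne u .
\]

\emph{Step 2: long molecules.} Let $k=\lfloor L/\ell\rfloor$. The encoder fills the last $L-k\ell$ positions with a fixed letter and the decoder ignores them, so we regard molecules as words of $k$ blocks. For $u=(u_1,\ldots,u_k)$ in the support of $\pi^k$, let $f_u=f_{u_1}\otimes\cdots\otimes f_{u_k}$. If $u$ and $x$ differ in $j$ blocks, then $|Wf_u(x)|\le\kappa^j$.

Choose $\delta>0$ with $\theta'/\beta+2\delta\le\frac1\ell\log d$. Put $\tau=\zeta\delta/(2\log q)<1$, and choose an integer $h$ with $\kappa^h\le\tau$. Each word is within block distance $2h$ of only $L^{O(1)}$ words. Greedy coloring therefore splits the support of $\pi^k$ into $L^{O(1)}$ sets of minimum block distance greater than $2h$. One of these sets, $\calU$, has $\pi^k(\calU)\ge L^{-O(1)}$. By the triangle inequality,
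\begin{equation}\label{eq:onelarge}
\text{for each }x,\text{ at most one }u\in\calU\text{ has }|Wf_u(x)|>\tau .
\end{equation}

Let $N=\lceil M^{\theta'}\rceil$, and let $p_u=N\pi^k(u)/\pi^k(\calU)$ for $u\in\calU$. For large $M$ we have $N/(d^k\pi^k(\calU))\le e^{-\delta L}$. Hence, for all $x$,
\begin{equation}\label{eq:moments}
\sum_up_u(Wf_u(x))^2\le e^{-\delta L},\qquad\sum_up_uW(f_u^2)(x)\le\Lambda^k,\qquad W(f_u^2)(x)\le\Lambda^k .
\end{equation}
Taking $x=u$ shows that $p_u\le e^{-\delta L}$. For a positive probe we also have $\sum_up_uWf_u(x)\le e^{-\delta L}$.

\emph{Step 3: a random pool.} Let $I_u$ be independent Bernoulli variables with means $p_u$, and define
\[
\calS=\{u\in\calU:I_u=1\},\qquad F=\sum_{u\in\calU}(I_u-p_u)f_u .
\]
Call $\calS$ \emph{good} if $N/2\le|\calS|\le2N$ and
\begin{align}
|WF(x)|&\le1+\zeta&&\text{for all }x,\label{eq:G1}\\
|WF(u)-I_u|&\le2\zeta&&\text{for all }u\in\calU,\label{eq:G2}\\
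W(F^2)(x)&\le L^2\Lambda^k&&\text{for all }x.\label{eq:G3}
\end{align}
We claim that $\calS$ is good with probability tending to one. The size condition follows from Chebyshev's inequality.

Fix $x$, and remove from $WF(x)$ the one exceptional term allowed by \eqref{eq:onelarge}. Apply \eqref{eq:bennett} to the remaining terms, with $a=\tau$, $v=e^{-\delta L}$ and $t=\zeta$. Their sum exceeds $\zeta$ in absolute value with probability $O(q^{-2L})$. The exceptional term has absolute value at most one, and it equals $I_u-p_u$ when $x=u\in\calU$. A union bound over $x$ gives \eqref{eq:G1} and \eqref{eq:G2}.

Next, apply \eqref{eq:bennett} to $F$ in the space $L^2(W_x)$, with $a^2=v=\Lambda^k$ and $t=La$. This shows that \eqref{eq:G3} fails with probability at most $2q^L(e/L)^L$, which proves the claim.

\emph{Step 4: the codebook.} Suppose that fewer than $e^N$ good sets have been chosen. For each of them, say $\calS'$, a fresh random $\calS$ has $\E|\calS\cap\calS'|\le2Ne^{-\delta L}$. By the Chernoff bound,
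\[
\Prob\big[|\calS\cap\calS'|\ge\zeta N/2\big]\le\big(4e^{1-\delta L}/\zeta\big)^{\zeta N/2}\le e^{-2N}
\]
for large $M$. So we can add another good set that meets each earlier one in fewer than $\zeta N/2$ elements. In this way we obtain $\lceil e^N\rceil$ good sets $\calS_m$, with functions $F_m$.

Codeword $m$ contains $\lfloor M/|\calS_m|\rfloor$ copies of each molecule in $\calS_m$. This number is at least one because $\theta'<1$. Thus $P_m$ is uniform on $\calS_m$, and $P_{m'}(\calS_m)\le\zeta$ for $m'\ne m$.

\emph{Step 5: decoding.} First let $\gamma=1$. By \eqref{eq:G1} and \eqref{eq:G2}, for every $\nu$, the mean of $F_m$ on one read is
\[
\text{at least }1-2\eta-2\zeta\ \text{ if $m$ is stored},\qquad\text{and at most }\eta+3\zeta\ \text{ otherwise}.
\]
By \eqref{eq:G3}, its second moment is at most $L^2\Lambda^k$.

For a positive probe and any $\gamma$, use $F_m^+=\max_{u\in\calS_m}f_u$ in place of $F_m$. We have $0\le F_m^+\le\Lambda^k$, and $WF_m^+\ge1$ on $\calS_m$. Since $F_m^+\le F_m+\sum_up_uf_u$, we also have $WF_m^+\le WF_m+\zeta$. The gain changes each read probability by a factor between $1/\gamma$ and $\gamma$. Hence the mean of $F_m^+$ is
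\[
\text{at least }(1-\eta)/\gamma\ \text{ if $m$ is stored},\qquad\text{and at most }\gamma(\eta+4\zeta)\ \text{ otherwise}.
\]
Its second moment is at most $\gamma(1+2\zeta)\Lambda^k\le L^2\Lambda^k$.

In both cases, the assumption on $\eta$ lets us choose $\zeta$ so that a fixed threshold separates the two bounds, with margin $\zeta$ on each side. Split the reads into $J$ groups of size $\lceil4L^2\Lambda^k/\zeta^2\rceil$, and average the statistic of message $m$ over each group. Accept $m$ if more than half of these averages exceed the threshold. The decoder outputs the accepted message, if it is unique.

By Chebyshev's inequality, each average falls on the wrong side with probability at most $1/4$. By Hoeffding's inequality, each test errs with probability at most $e^{-J/8}$. The error probability is therefore at most $\lceil e^N\rceil e^{-J/8}$, for every message and all $\nu$ and $g$. Finally, $J\ge M^{1-(\beta/\ell)\log\Lambda-o(1)}$, so $J/N\to\infty$ by \eqref{eq:thetaprime}. This proves Proposition~\ref{prop:code}.

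\subsection{Proof of Proposition~\ref{prop:probes}}

Both kinds of probe will be supported on a single output type class. The next lemma bounds the probability with which any molecule can produce a read in that class.

\begin{lemma}\label{lem:mass}
Let $Q\in\calQ$, and let $\tilde Q$ be a PMF on $\calY$ with
\begin{equation}\label{eq:kkt}
\sum_y\tilde Q(y)\frac{W(y|x)}{Q(y)}\le1\qquad\text{for all }x\in\calA .
\end{equation}
Let $T\subseteq\calY^\ell$ be a type class whose type $\tilde Q_\ell$ tends to $\tilde Q$ as $\ell\to\infty$. Then
\[
b_\ell:=\max_{x\in\calA^\ell}W^\ell(T|x)\le e^{o(\ell)}Q^\ell(T).
\]
\end{lemma}

\begin{proof}
The probability $W^\ell(T|x)$ depends only on the type $P'$ of $x$. The type class of $P'$ has probability at least $(\ell+1)^{-q}$ under $(P')^\ell$. With $Q'=P'W$, the inequality of arithmetic and geometric means gives
\[
W^\ell(T|x)\le(\ell+1)^q(Q')^\ell(T)\le(\ell+1)^qQ^\ell(T)\Big(\sum_y\tilde Q_\ell(y)\frac{Q'(y)}{Q(y)}\Big)^\ell .
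\]
By \eqref{eq:kkt}, the last sum is at most $1+o(1)$, uniformly in $P'$.
\end{proof}

Condition \eqref{eq:kkt} will come from the optimality of $Q$ in \eqref{eq:R} or \eqref{eq:S}. Both infima are attained, because the objectives are continuous and tend to infinity when a coordinate of $Q$ tends to zero. We use Danskin's theorem \cite{Danskin} in the following form. Suppose that $P$ ranges over a compact set, and that $\Phi(P,Q)$ and its gradient in $Q$ are jointly continuous. Then each one-sided directional derivative of $\max_P\Phi(P,\cdot)$ equals the largest directional derivative of $\Phi(P,\cdot)$ over the maximizers $P$.

\emph{Positive probes.} Let $Q$ attain \eqref{eq:R}, and put
\[
\Phi(P,Q)=\sum_{x,y}P(x)W(y|x)^\alpha Q(y)^{1-\alpha},\qquad Z=\max_P\Phi(P,Q)=e^{(\alpha-1)R_\alpha}.
\]
The maximizers are the PMFs supported on the letters $x$ that attain the maximum in \eqref{eq:R}. For such a letter,
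\[
\tilde W(y|x)=W(y|x)^\alpha Q(y)^{1-\alpha}/Z
\]
is a PMF. For a maximizer $P$ and any PMF $P'$, the derivative of $\Phi(P,\cdot)$ at $Q$ in the direction $P'W-Q$ is
\[
(\alpha-1)Z\Big(1-\sum_y(P\tilde W)(y)\frac{(P'W)(y)}{Q(y)}\Big).
\]
By Danskin's theorem, for each $P'$ this is nonnegative for some maximizer $P$. It is affine in each of $P$ and $P'$, so by the minimax theorem one maximizer $P$ works for all $P'$. Thus $\tilde Q=P\tilde W$ satisfies \eqref{eq:kkt}.

Choose joint types that tend to $P\times\tilde W$ and are supported within its support. Let $x^0\in\calA^\ell$ have the corresponding input type, and let $\calD$ be the set of outputs that have the chosen joint type with $x^0$. Let $T\supseteq\calD$ be the output type class, and put $w=\max_xW^\ell(\calD|x)$.

Apply a uniformly random permutation of the positions to $\calD$, and let $f$ be $1/w$ times the indicator of the resulting set. Then $\max_xWf(x)=1$. Also, $\E f(y)=|\calD|/(w|T|)$ on $T$, and $f$ vanishes off $T$. Hence $f$ is a positive probe with
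\[
\Lambda=\frac1w,\qquad d=\frac{w|T|}{b_\ell|\calD|}\ge e^{-o(\ell)}\frac{w}{Q^\ell(\calD)},
\]
by Lemma~\ref{lem:mass}. Both $W^\ell(\cdot|x^0)$ and $Q^\ell$ are constant on $\calD$, and $w\ge W^\ell(\calD|x^0)$. Therefore
\[
\frac{d^{\alpha-1}}\Lambda\ge e^{-o(\ell)}W^\ell(\calD|x^0)^\alpha Q^\ell(\calD)^{1-\alpha}
=e^{-o(\ell)}Z^\ell\,\tilde W^\ell(\calD|x^0)=e^{-o(\ell)}Z^\ell .
\]
Raising this to the power $s$ proves the first assertion.

\emph{Spectral probes.} Let $\alpha>2$, so that $s<1$. Let $Q$ attain \eqref{eq:S}, and put $\Phi(P,Q)=\tr G(P,Q)^s$. Differentiating \eqref{eq:factor} gives
\[
\frac{\partial\Phi}{\partial Q(y)}=-s\,\frac{[G(P,Q)^s]_{yy}}{Q(y)},
\]
which is jointly continuous in $(P,Q)$. Since $G\mapsto\tr G^s$ is strictly concave, all maximizers $P$ give the same matrix $G$. Fix one of them, and put
\[
Z=\tr G^s=e^{S_\alpha},\qquad\tilde Q(y)=[G^s]_{yy}/Z .
\]
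Danskin's theorem, applied in the directions $W_x-Q$, gives \eqref{eq:kkt}.

Let $T$ be a type class whose type tends to $\tilde Q$ and is supported within its support. Let $G_T$ be the principal submatrix of $G^{\otimes\ell}$ indexed by $T$. For a unit vector $e$, Jensen's inequality gives $(e^\T G^{\otimes\ell}e)^s\ge e^\T(G^s)^{\otimes\ell}e$. Summing over an orthonormal eigenbasis of $G_T$, we obtain
\begin{equation}\label{eq:pinch}
\tr G_T^s\ge\sum_{y\in T}\big[(G^s)^{\otimes\ell}\big]_{yy}=Z^\ell\tilde Q^\ell(T)=e^{-o(\ell)}Z^\ell .
\end{equation}

The symmetric group acts on $\mathbb R^T$ by permuting positions, and this action commutes with $G_T$. So $\mathbb R^T$ is an orthogonal sum of irreducible invariant subspaces, each contained in an eigenspace of $G_T$. The projections onto these subspaces are linearly independent and commute with the action. The entries of any such matrix depend only on the joint type of the two indices. Hence there are at most $(\ell+1)^{|\calY|^2}$ subspaces. By \eqref{eq:pinch}, one of them has a dimension $d$ and an eigenvalue $\lambda$ that satisfy
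\begin{equation}\label{eq:dlambda}
d\lambda^s\ge e^{-o(\ell)}Z^\ell .
\end{equation}

Let $\Pi$ be the orthogonal projection of $\mathbb R^{\calY^\ell}$ onto this subspace. The group is transitive on $T$, so $\Pi_{yy}=d/|T|$ for $y\in T$. Let $\rho=\max_x\|\Pi W_x\|$, where the maximum is over all of $\calA^\ell$. Since $Q^\ell$ is constant on $T$,
\begin{equation}\label{eq:rho}
d\lambda=\tr\big(\Pi G^{\otimes\ell}\big)=\frac{|T|}{Q^\ell(T)}\sum_xP^\ell(x)\|\Pi W_x\|^2\le\frac{|T|\rho^2}{Q^\ell(T)} .
\end{equation}

Let $X$ be a uniformly random permutation of a string that attains $\rho$, and define
\[
f=\Pi W_X/\rho^2 .
\]
By the Cauchy--Schwarz inequality, $|Wf(x)|\le1$, with equality at $x=X$. The matrix $\E[ff^\T]$ is symmetric, commutes with the group, and is supported on an irreducible subspace. It is therefore a multiple of $\Pi$. Its trace is $\rho^{-2}$, so $\E[ff^\T]=\Pi/(d\rho^2)$. It follows that $\E[(Wf(x))^2]\le1/d$ for all $x$.

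Moreover, $f$ vanishes off $T$, and for $y\in T$,
\[
\E[f(y)^2]=\frac1{|T|\rho^2},\qquad f(y)^2\le\Pi_{yy}\|f\|^2=\frac d{|T|\rho^2}.
\]
Thus $f$ is a $(d,\Lambda)$-probe with
\[
\Lambda=\frac{b_\ell\,d}{|T|\rho^2}\le\frac{b_\ell}{\lambda\,Q^\ell(T)}\le\frac{e^{o(\ell)}}\lambda ,
\]
by \eqref{eq:rho} and Lemma~\ref{lem:mass}. Together with \eqref{eq:dlambda}, this gives $d\Lambda^{-s}\ge e^{\ell S_\alpha-o(\ell)}$. Proposition~\ref{prop:probes} is proved, and with it Theorems~\ref{thm:cal} and~\ref{thm:uncal}.

\section{Proofs of the Corollaries}\label{sec:cor}

The inequalities $\min\{1,\beta C\}\le\thu\le\theta$ were shown in Section~\ref{sec:direct}.

\begin{proof}[Proof of Corollary~\ref{cor:cal}]
The capacity-achieving output PMF lies in $\calQ$ and has $\max_xD(W_x\|Q)=C$. Hence $R_\alpha\to C$ as $\alpha\downarrow1$. This gives $\theta\le1$, with strict inequality if $\beta C<1$. If $\beta C\ge1$, then $\theta\ge\thu\ge1$, which proves (i). For fixed $Q$ we have $\tr G^s\le\rank(W)\max_x\|v_x\|^{2s}$. Letting $\alpha\to\infty$ gives $\theta\le\beta\log\rank W$.

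For (ii), put $\Delta=\frac1q\log|\det W|$ and $D_*=\min_{Q\in\calQ}D(U\|Q)$. We claim that
\begin{equation}\label{eq:tangent}
C_\alpha\ge\log q+s(2\Delta+D_*)\qquad\text{for all }\alpha>1,
\end{equation}
with equality up to $O(s^2)$ as $s\to0$. The expression in braces in \eqref{eq:cal} equals $(s+\beta C_\alpha)/(1+s)$. Replacing $C_\alpha$ by the right side of \eqref{eq:tangent} turns it into
\[
\beta\log q+\frac s{1+s}\Big(1-\frac\beta{\beta_*}\Big).
\]
So the claim implies (ii).

We have $\frac1q\log\det G(U,Q)=2\Delta+D(U\|Q)$. For $\alpha\ge2$, \eqref{eq:tangent} follows by applying the inequality of arithmetic and geometric means to the eigenvalues of $G(U,Q)^s$.

For $\alpha\le2$, apply Hadamard's inequality to the rows of the matrix $W(y|x)Q(y)^{1/\alpha-1}$, and use $\|\cdot\|_2\le\|\cdot\|_\alpha$. This gives $R_\alpha\ge\log q+D_*+(1+s)\Delta$. The difference between this bound and the right side of \eqref{eq:tangent} is $(1-s)(\Delta+D_*)$. Here $s\ge1$. Also, $|\det W|$ is at most the product of the column sums of $W$, so $D_*\le D(U\|UW)\le-\Delta$. The difference is therefore nonnegative.

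Finally, let $Q$ attain $D_*$, and put $G_0=G(U,Q)$. The vectors $v_x$ form a basis, so $v_x^\T G_0^{-1}v_x=q$ for every $x$. By concavity, for every $P$,
\[
\tr G(P,Q)^s\le(1-s)\tr G_0^s+s\max_xv_x^\T G_0^{s-1}v_x=q+s\log\det G_0+O(s^2).
\]
Taking logarithms gives the asserted equality in \eqref{eq:tangent}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:uncal}]
If $\beta R_2\ge1$, every term with $\alpha\ge2$ in \eqref{eq:uncal} is at least one, since $R_\alpha$ is nondecreasing. So $\thu$ is the infimum over $\alpha\le2$, which is at least $\theta$. This proves (i).

For (ii), call an output letter \emph{private} if only one input letter can produce it. As $W$ is square and not a permutation matrix, some input letter has no private output. Under the uniform input, $W(y|x)/(UW)(y)<q$ for all $x$ unless $y$ is private. Lower the probability of that input letter slightly and raise all the others. The resulting $Q\in\calQ$ has $\max_{x,y}W(y|x)/Q(y)<q$. Hence $\sup_\alpha R_\alpha<\log q$, and letting $\alpha\to\infty$ gives $\thu<\beta\log q$. By Corollary~\ref{cor:cal}, $\theta=\beta\log q$ for $\beta\le\beta_*$.
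\end{proof}

\section{Summary and Future Work}\label{sec:summary}

For codes that tolerate a small fraction of stray molecules, we have found the storage exponent of every memoryless sequencing channel at every logarithmic molecule length. With an exactly known sequencer, it is determined by R\'enyi radii of orders up to two and by Schatten norms. With a sequencer known within a constant factor, and under the maximal error criterion, it is determined by R\'enyi radii alone.

Our results do not identify the factors hidden in $M^{o(1)}$, and our decoder tests every message. For perfectly pure pools we have only a lower bound, which the Z-channel shows is not always tight. Proposition~\ref{prop:converse} covers insertions and deletions, but the probes rely on permuting and concatenating positions, so a matching direct part for those channels needs a further idea. It would also be useful to know how much of the loss in Theorem~\ref{thm:uncal} a randomized encoder can recover when the gain does not depend on the stored pool.

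\end{document}
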